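\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\zl}{\underline{\zeta}}
\newcommand{\zu}{\overline{\zeta}}

\title{On Testing Against Quantum Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
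We study asymmetric hypothesis testing of a finite-dimensional tripartite state $\rho^{\otimes n}$ against all states $\sigma^{\otimes n}$ with $\sigma$ a quantum Markov chain. Classically, the optimal error exponent is the conditional mutual information. We determine, up to absolute constant factors, the largest conditional quantum mutual information compatible with an exponent of at most $r$, when the two outer systems have dimension $d$ and the conditioning system is unrestricted. It is $\min\{\log d,\,r\Lambda/\log\Lambda\}$ with $\Lambda=\log(10\,d\max\{1,1/r\})$. In particular, there are states with $q$-qubit outer systems and conditional mutual information $\Omega(q)$ whose exponent is only $O(\log q)$, and this is optimal. Regularization thus lowers the single-letter relative entropy formula exponentially. For pure states, in contrast, the conditional mutual information is always achievable. It is the exact exponent, with a strong converse, if the conditioning system is at least as large as the outer systems together. The main result rests on local filters that create conditional correlations at small cost, and on a dimension-independent entropy inequality along complex lines of purifications.
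\end{abstract}

\section{Overview of results}\label{sec:intro}

A state $\sigma_{ABC}$ is a quantum Markov chain if its conditional quantum mutual information\footnote{All spaces are finite-dimensional, $d_X$ is the dimension of $X$, and $\log$ is the natural logarithm. The constants in $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ and $\poly(L)$ are absolute. Those in $\poly(n)$ may depend on the dimensions.}
\begin{align}
I(A:B|C)_\sigma:=H(AC)_\sigma+H(BC)_\sigma-H(C)_\sigma-H(ABC)_\sigma
\end{align}
vanishes. By~\cite{HJPW04}, this happens exactly when there is a decomposition $\cH_C=\bigoplus_j\cH_{C_j'}\otimes\cH_{C_j''}$ with
\begin{align}\label{eq:structure}
\sigma_{ABC}=\bigoplus_jp_j\,\sigma^j_{AC_j'}\otimes\sigma^j_{BC_j''}\,.
\end{align}
Let $\cM$ be the set of Markov chains on $\cH_{ABC}$. To certify from $n$ copies that $A$ and $B$ are not independent given $C$, one has to solve the following discrimination problem.
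\begin{description}
\item[Null hypothesis:] the fixed state $\rho_{ABC}^{\otimes n}$
\item[Alternative hypothesis:] the states $\sigma_{ABC}^{\otimes n}$ with $\sigma\in\cM$
\end{description}
With the Type 1 error bounded by $\eps\in(0,1)$, the optimal exponent of the Type 2 error is
\begin{align}
\zeta_\rho(n,\eps):=-\frac1n\log\min_{0\le M_n\le1}\Big\{\max_{\sigma\in\cM}\tr\big[M_n\sigma^{\otimes n}\big]\;\Big|\;\tr\big[M_n\rho^{\otimes n}\big]\ge1-\eps\Big\}\,.
\end{align}
We prove achievability bounds for the smaller, and converse bounds for the larger, of the two limits
\begin{align}
\zl(\rho):=\lim_{\eps\to0}\liminf_{n\to\infty}\zeta_\rho(n,\eps)\,,\qquad
\zu(\rho):=\lim_{\eps\to1}\limsup_{n\to\infty}\zeta_\rho(n,\eps)\,.
\end{align}

For a probability distribution tested against classical Markov chains, the exponent is the conditional mutual information~\cite{TH18}. For quantum states with trivial $C$, it is the mutual information~\cite[Section 3.3]{BBH21}. Attempts to give $I(A:B|C)$ a similar meaning through recovery maps led to the regularized relative entropy of recovery, which is a lower bound on it~\cite{CHMOSWW16,BBH21}.

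The direct problem above is an instance of composite iid testing, for which Berta, Brand\~ao and Hirche~\cite{BBH21} found the formula
\begin{align}\label{eq:regularized}
\lim_{n\to\infty}\frac1n\inf_\mu D\Big(\rho^{\otimes n}\Big\|\int\sigma^{\otimes n}\,\mathrm d\mu(\sigma)\Big)\,,\qquad D(X\|Y):=\tr[X(\log X-\log Y)]\,.
\end{align}
Here $\mu$ ranges over probability measures on the alternative set. They treated convex sets, and extensions to closed sets and to all $\eps$ are given in~\cite{Lami25b,FCCGH26}. We will not need these formulas, and they do not show how the exponent compares with $I(A:B|C)$. At the single-letter level, Ibinson, Linden and Winter~\cite{ILW08} proved
\begin{align}\label{eq:ilw}
\min_{\sigma\in\cM}D(\rho\|\sigma)\ge I(A:B|C)_\rho\,,
\end{align}
and the left-hand side can be much larger~\cite{ILW08,CSW12}. This suggests that $I(A:B|C)$ is at least achievable. Our main result shows that it is not, and determines by how much it can fail. For $d\ge2$ and $r>0$ put
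\begin{align}
\Lambda:=\log\big(10\,d\max\{1,1/r\}\big)\,,\qquad f(d,r):=\min\Big\{\log d,\;r\,\frac{\Lambda}{\log\Lambda}\Big\}\,.
\end{align}

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, for all integers $d\ge2$ and all $r>0$:
\begin{enumerate}
\item[(i)] There is a state $\rho_{ABC}$ with $d_A=d_B=d$ and some finite $d_C$ such that
\begin{align}
\zu(\rho)\le r\quad\text{and}\quad I(A:B|C)_\rho\ge c_1f(d,r)\,.
\end{align}
\item[(ii)] Every state $\rho_{ABC}$ with $d_A\le d$ and $\zl(\rho)\le r$ satisfies
\begin{align}
I(A:B|C)_\rho\le c_2f(d,r)\,.
\end{align}
\end{enumerate}
\end{theorem}

If $A$ and $B$ consist of $q$ qubits each, there are therefore states with $I(A:B|C)=\Omega(q)$ and exponent $O(\log q)$. Conversely, every state with $I(A:B|C)=\Omega(q)$ has exponent $\Omega(\log q)$. If $A$ and $B$ are single qubits, the smallest exponent among states with $I(A:B|C)\ge x$ is
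\begin{align}
\Theta\Big(x\,\frac{\log\log(1/x)}{\log(1/x)}\Big)\quad\text{as }x\to0\,.
\end{align}
In the second regime our examples are classical on $A$ and $B$, with $d_C=O(\Lambda^2)$. In the first regime $d_C$ is doubly exponential in $q$. We have not optimized any constants.

The converse comes from a one-shot effect. Two local filters, one on $C$ and one on a purifying system, can turn an exact Markov chain into a state with $I(A:B|C)=\Omega(q)$ while succeeding with probability $q^{-O(1)}$ (Proposition~\ref{prop:large}). With the second filter alone, Equation~\eqref{eq:ilw} bounds the success probability by $e^{-\Omega(q)}$.

It is known that the regularization in Equation~\eqref{eq:regularized} can matter~\cite{BBH21,MSW22}. Together with Equation~\eqref{eq:ilw}, Theorem~\ref{thm:main} shows that for Markov chains it lowers the exponent exponentially. Our converse follows the strategy of~\cite{MSW22,FMVW25}, replacing the alternative set by one subnormalized operator. Testing against group orbits was studied in~\cite{HMH09}. The sample complexity of Markov chain testing, which is a different question, was studied in~\cite{GY22}.

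For pure states the classical answer survives.

\begin{theorem}\label{thm:pure}
For every pure state $\rho_{ABC}$ we have $\zl(\rho)\ge I(A:B|C)_\rho$. If in addition $d_C\ge\rank\rho_A\cdot\rank\rho_B$, then
\begin{align}
\lim_{n\to\infty}\zeta_\rho(n,\eps)=I(A:B|C)_\rho\quad\forall\eps\in(0,1)\,.
\end{align}
\end{theorem}

The dimension condition can always be met by embedding $C$ into a larger space, as is done in~\cite{ILW08}. With that convention, regularization closes the gap in Equation~\eqref{eq:ilw} exactly for all pure states.

Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Section~\ref{sec:examples} contains the proof of Theorem~\ref{thm:pure} and two consequences of Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists open questions, and auxiliary statements are collected in the appendix.

\section{Proof of main result}\label{sec:main}

We work with purifications. For a vector $u\in\cH_{ABCE}$, not necessarily normalized, $u_X$ denotes the marginal of $\proj u$ on $X$. With $\eta(Y):=-\tr[Y\log Y]$ we set
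\begin{align}
J(u):=\eta(u_{AC})+\eta(u_{BC})-\eta(u_C)-\eta(u_{ABC})=\|u\|^2\,I(A:B|C)_{u/\|u\|}\,,
\end{align}
so that $0\le J(u)\le2\|u\|^2\log d_A$. We call $u$ a \emph{Markov vector} if $J(u)=0$. By Equation~\eqref{eq:structure}, Markov vectors are preserved by tensor products and by linear maps acting on $A$ alone or on $B$ alone.

\subsection{Converse}

The set $\cM$ is invariant under unitaries on $C$. On many copies, a test that rejects all these rotations also rejects all filters on $C$.

\begin{proposition}\label{prop:filter}
With $\sigma$ ranging over $\cM$ and $G$ over contractions on $C$, we have
\begin{align}
\zu(\rho)\le\Gamma(\rho):=\inf_{\sigma,G}D\big(\rho\big\|G\sigma G^\dagger\big)\,.
\end{align}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:schur} to $G^{\otimes n}$ and use the triangle inequality for $\|M_n^{1/2}G^{\otimes n}\sqrt\sigma^{\,\otimes n}\|_2$. This gives
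\begin{align}
\tr\big[M_n(G\sigma G^\dagger)^{\otimes n}\big]\le\poly(n)\max_U\tr\big[M_n(U\sigma U^\dagger)^{\otimes n}\big]\,,
\end{align}
where $U$ ranges over unitaries on $C$. If $M_n$ has Type 1 error at most $\eps<1$, the strong converse of quantum Stein's lemma~\cite{ON00} bounds the left-hand side from below by $e^{-nD(\rho\|G\sigma G^\dagger)-o(n)}$.
\end{proof}

All our examples are built from one Markov chain. Let $L$ be a sufficiently large integer and let $A,B$ be qubits. Let $C=C_1C_2$ and $E=E_1E_2$, where each factor has the basis $\ket0,\dots,\ket L$. Put
\begin{align}
\ket{e_i}:=\ket i+\tfrac1L\ket0\,,\qquad
\varphi:=Z^{-1/2}\Big(\ket0\ket0\ket0+\sum_{i=1}^L2^{-i/2}\ket1\ket{e_i}\ket i\Big)\,,
\end{align}
where $Z\in[1,3]$ normalizes $\varphi$. Let $\phi$ be the product of a copy of $\varphi$ on $AC_1E_1$ and a copy on $BC_2E_2$, and let $\sigma:=\phi_{ABC}\in\cM$. Let $\Pi$ be the projector on $C$ onto the span of the $\ket{ij}$ with $i+j<L$. Finally, let $\gamma$ be the normalization of $\ket0-\frac1L\sum_{i=1}^L\ket i$.

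\begin{lemma}\label{lem:gadget}
The following hold.
\begin{enumerate}
\item[(a)] $\sigma_{C_1}\ge\frac16\sum_{i=0}^L2^{-i}\proj i$ and $\phi_{E_1}\ge\frac132^{-L}$.
\item[(b)] $\sigma_{AC_1}\ket1\ket\gamma=0$, $\langle0|\gamma\rangle^2=\frac L{L+1}$, and $-\bra\gamma\log\sigma_{C_1}\ket\gamma\le\log12$.
\item[(c)] $\tr[\sigma_C(1-\Pi)]\le3L2^{-L}$.
\item[(d)] There are vectors $w\in\cH_C$ and $y\in\cH_E$ with $\|w\|\le4L$, $\|y\|^2\le27L2^L$ and
\begin{align}
\bra y_E\,\phi=\ket{11}_{AB}\ket w_C\,,\qquad\Pi w=L^{-2}\ket{00}\,.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Z\sigma_{C_1}=\proj0+\sum_{i\ge1}2^{-i}\proj{e_i}$ and $\proj i\le2\proj{e_i}+2L^{-2}\proj0$. This gives the first bound in (a). The second holds because the Gram matrix of the $e_i$ is at least the identity. Part (b) follows from $\langle e_i|\gamma\rangle=0$, from $\sum_ii\,\langle i|\gamma\rangle^2=\frac12$, and from (a) with the operator monotonicity of the logarithm. Since $\bra i\sigma_{C_1}\ket i\le2^{-i}$, the trace in (c) is at most $\sum_{s\ge L}(s+1)2^{-s}=(2L+4)2^{-L}$.

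For (d), let $i,j$ run over $1,\dots,L$ and take
\begin{align}
w:=\sum_{i+j=L+1}\ket{e_i}\ket{e_j}-\sum_{i+j=L}\ket{e_i}\ket{e_j}\,.
\end{align}
Let $y$ be the same signed sum of the vectors $Z2^{(i+j)/2}\ket{ij}$. The norm bounds and the first identity are immediate. For $i+j\ge L$ we have
\begin{align}
\Pi\ket{e_i}\ket{e_j}=L^{-1}\Pi\big(\ket{i0}+\ket{0j}\big)+L^{-2}\ket{00}\,.
\end{align}
As $\Pi\ket{L0}=\Pi\ket{0L}=0$, the terms of order $L^{-1}$ cancel between the two sums. The first sum has one more term than the second, so $L^{-2}\ket{00}$ remains.
\end{proof}

The filter $\Pi$ thus fails with probability about $2^{-L}$, and it exposes the vector $\ket{11}\ket{00}$ with the same weight up to factors $\poly(L)$. This vector describes a rare coincidence of $A$ and $B$ that is invisible in $C$. Such a coincidence of probability $t$ carries conditional mutual information about $t\log(1/t)$.

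\begin{proposition}\label{prop:bits}
For large $L$ and $t:=L^22^{-L}$, there is a state $\rho$ with classical bits $A,B$ and $d_C=(L+1)^2$ such that
\begin{align}
\Gamma(\rho)\le20\,t\log L\quad\text{and}\quad I(A:B|C)_\rho\ge tL/4\,.
\end{align}
\end{proposition}

\begin{proof}
Add a basis vector $\ket*$ to $E$. With $\chi:=\ket{11}\ket{00}$ and $\chi':=\ket{11}\ket{\gamma\gamma}$, define
\begin{align}
u:=\Pi\phi+\sqrt t\,\ket\chi\ket*\,,\qquad u':=\phi+\sqrt t\,\ket{\chi'}\ket*\,,\qquad\rho:=u_{ABC}/\|u\|^2\,.
\end{align}
Then $u_{ABC}=\Pi\sigma\Pi+t\proj\chi$ and $1\le\|u\|^2\le1+t$. Lemma~\ref{lem:gadget}(d) gives $\Pi\sigma\Pi\ge s\proj\chi$ with $s:=(27L^52^L)^{-1}$. The relative entropy is jointly subadditive, so we may remove the common part $\Pi\sigma\Pi-s\proj\chi$ from both arguments:
\begin{align}
D(u_{ABC}\|\Pi\sigma\Pi)\le(s+t)\log(1+t/s)\le2t\log(1+27L^7)\le20\,t\log L\,.
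\end{align}
Since $\|u\|\ge1$, the same bound holds for $D(\rho\|\Pi\sigma\Pi)$.

For $X\in\{AC,BC,ABC\}$, the marginal $\chi'_X$ is pure and orthogonal to $\sigma_X$ by Lemma~\ref{lem:gadget}(b). Hence $\eta(u'_X)=\eta(\sigma_X)+t\log(1/t)$. Concavity of $\eta$ gives
\begin{align}
\eta(u'_C)\le\eta(\sigma_C)-t\bra{\gamma\gamma}\log\sigma_C\ket{\gamma\gamma}-t\le\eta(\sigma_C)+4t\,,
\end{align}
and so $J(u')\ge t\log(1/t)-4t$. Parts (b) and (c) give $\|u'-u\|^2\le5t/L$. Lemma~\ref{lem:continuity} then yields $J(u')\le2J(u)+O(t)$. Thus $J(u)\ge\frac{\log2}2tL-O(t\log L)$, which proves the claim.
\end{proof}

Next we make the coincidence certain by placing it at an unknown position among $2^L$ copies. This makes $A$ and $B$ very large, and most of the work is to compress them to $O(L)$ qubits.

\begin{proposition}\label{prop:large}
For large $L$, there are a state $\rho$ with $d_A=d_B=2^{70L}$, a Markov chain $\hat\sigma$ and a contraction $G$ on $C$ such that
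\begin{align}
\rho\le\poly(L)\,G\hat\sigma G^\dagger\quad\text{and}\quad I(A:B|C)_\rho\ge L\,.
\end{align}
In particular, $\Gamma(\rho)=O(\log L)$.
\end{proposition}

\begin{proof}
\emph{Step 1: planting coincidences.} Add a basis vector $\ket*$ to each of $C$ and $E$, and call one copy of $ABCE$ a site. On $N:=2^L$ sites define the isometry
\begin{align}
\cH_C\ni\xi\mapsto\Psi[\xi]:=N^{-1/2}\sum_{x=1}^N\big(\ket{11}\ket\xi\ket*\big)_x\otimes\phi^{\otimes(N-1)}\,.
\end{align}
We call $x$ the marked site. With $v:=(1-\Pi)w$, Lemma~\ref{lem:gadget}(d) gives
\begin{align}
\Psi[00]=K_E\,\phi^{\otimes N}+K_C\,\Psi[*]\,,\qquad
K_E:=\frac{L^2}{\sqrt N}\sum_x\ket*\bra y_x\,,\quad K_C:=-L^2\sum_x\ket v\bra*_x\,.
\end{align}
We claim that
\begin{align}\label{eq:moments}
\big\langle(K_E^\dagger K_E)^3\big\rangle_{\phi^{\otimes N}}\le\poly(L)\,,\qquad\big\langle(K_C^\dagger K_C)^3\big\rangle_{\Psi[*]}\le\poly(L)\,.
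\end{align}
Recall that a sum of independent variables in $[0,a]$ with total mean $\mu$ has $j$-th moment at most $(\mu+ja)^j$. On vectors without $*$ in $E$, we have $K_E^\dagger K_E=L^4N^{-1}\sum_x\proj y_x$. In the state $\phi^{\otimes N}$ this is such a sum, with $a\le27L^5$ and $\mu=L^4\|w\|^2$. The second moment in Equation~\eqref{eq:moments} equals $L^4\|K_CK_C^\dagger\Psi[v]\|^2$, and $K_CK_C^\dagger=L^4\sum_x\proj v_x$ on vectors without $*$ in $C$. The $C$ marginal of $\Psi[v]$ is a mixture over the marked site. Each site contributes at most $L^4\|v\|^2$, and the unmarked sites have total mean at most $3L^5\|v\|^2$ by Lemma~\ref{lem:gadget}(c). This proves the claim.

Now take $m:=14$ blocks of $N$ sites, and write $A,B,C,E$ for the systems on all sites. Set
\begin{align}
\Psi:=\Psi[00]^{\otimes m}\,,\qquad\Psi':=\Psi[\gamma0]^{\otimes m}\,,\qquad\Psi'':=\Psi[0\gamma]^{\otimes m}\,.
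\end{align}
Then $\|\Psi'-\Psi\|^2=\|\Psi''-\Psi\|^2\le m/L$. Expanding the tensor power gives
\begin{align}
\Psi=\sum_{i=1}^{2^m}(K_{i,C}\otimes K_{i,E})\,\Phi_i\,,
\end{align}
where each $\Phi_i$ is a tensor product of copies of $\phi^{\otimes N}$ and $\Psi[*]$. By Equation~\eqref{eq:moments}, the operators $Y_{i,C}:=K_{i,C}^\dagger K_{i,C}$ and $Y_{i,E}:=K_{i,E}^\dagger K_{i,E}$ have third moments at most $\poly(L)$ in $\Phi_i$.

\emph{Step 2: flattening the spectra.} Let $S_1,S_2,S_3,S_4$ be the sums over all sites of $-\log_2\phi_X$ for $X=C_1,C_2,E_1,E_2$, where $\ket*$ contributes zero. These operators commute, and each site contributes a value in $[0,2L]$ by Lemma~\ref{lem:gadget}(a). For $\tau\in\mathbb Z^4$ let $P_\tau$ project onto $\lfloor S_j\rfloor=\tau_j$ for all $j$. It is a product of projectors on $C$ and on $E$. At most $(2mLN+1)^4\le N^5$ of the $P_\tau$ are nonzero.

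Let $Q_\tau$ be the sum of the $\kappa:=(4mL+3)^4$ projectors $P_{\tau'}$ with $\|\tau'-\tau\|_\infty\le2mL+1$. We use three properties of $Q_\tau$.
\begin{itemize}
\item We have $P_\tau(K_{i,C}\otimes K_{i,E})=P_\tau(K_{i,C}\otimes K_{i,E})Q_\tau$, because $K_{i,C}\otimes K_{i,E}$ is a sum of terms acting on $m$ sites.
\item The vector $Q_\tau\Phi_i$ is Markov. Its marked sites are recorded in both $C$ and $E$, and given these sites it is a product across $AC_1E_1:BC_2E_2$.
\item For $X\in\{C,E\}$ we have $\sum_\tau(Q_\tau\Phi_i)_X=\kappa\,(\Phi_i)_X$, because $(\Phi_i)_X$ commutes with the two $S_j$ acting on $X$.
\end{itemize}
Let $\tilde K$ denote $K$ with all singular values above $\lambda$ replaced by zero. For every vector $z$,
\begin{align}
\big\|(K_{i,C}\otimes K_{i,E}-\tilde K_{i,C}\otimes\tilde K_{i,E})z\big\|^2\le\lambda^{-2}\bra zY_{i,C}^3+Y_{i,E}^3\ket z\,.
\end{align}
By the first and third properties, a suitable $\lambda=\poly(L)$ therefore gives
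\begin{align}\label{eq:truncated}
\sum_\tau\|\tilde\Psi_\tau-P_\tau\Psi\|^2\le\frac1L\quad\text{for}\quad\tilde\Psi_\tau:=\sum_iP_\tau(\tilde K_{i,C}\otimes\tilde K_{i,E})\,Q_\tau\Phi_i\,.
\end{align}

Draw $\tau$ with probability $p_\tau:=\|P_\tau\Psi\|^2$. For any nonnegative sequence $a_\tau$, Markov's inequality gives $a_\tau\le10\,p_\tau\sum_{\tau'}a_{\tau'}$ with probability at least $9/10$. Applying this to five sequences, we can fix $\tau$ such that $p:=p_\tau$ satisfies
\begin{gather}
p\ge N^{-6}\,,\qquad\sum_i\|Q_\tau\Phi_i\|^2\le\poly(L)\,p\,,\label{eq:good1}\\
\|\tilde\Psi_\tau-P_\tau\Psi\|^2,\quad\|P_\tau(\Psi'-\Psi)\|^2,\quad\|P_\tau(\Psi''-\Psi)\|^2=O(p/L)\,.\label{eq:good2}
\end{gather}

\emph{Step 3: bounds on the marginals.} The vector $z:=P_\tau\Psi'$ satisfies
\begin{align}
\rank z_C&\le4\cdot2^{\tau_1+\tau_2}\,,&\rank z_E&\le4N^m2^{\tau_3+\tau_4}\,,\notag\\
\|z_{AC}\|&\le(6/N)^m\,2^{-\tau_2-\tau_3}\,,&\|z_{BC}\|&\le N^{4m}\,2^{-\tau_1-\tau_4}\,,\label{eq:marginals}\\
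\|z_C\|&\le N^{4m}\,2^{-\tau_1-\tau_2}\,,&\|z_{ABC}\|&\le2^{-\tau_3-\tau_4}\,.\notag
\end{align}
The rank bounds count eigenvalues above $2^{-\tau_j-1}$, together with the $N^m$ choices $\mathbf x$ of marked sites in $E$.

For the norm bounds, note that tracing out $E$ leaves a mixture over $\mathbf x$. Omitting a projector on a traced-out system can only increase a marginal, and omitting one on a retained system can only increase its norm. For $z_{AC}$ we keep only the projectors for $S_2$ and $S_3$. This leaves $N^{-m}\sum_{\mathbf x}X_{\mathbf x}\otimes X'_{\mathbf x}$, with $X_{\mathbf x}$ on $AC_1$ and $X'_{\mathbf x}$ on $C_2$. Here $\|X_{\mathbf x}\|\le2^{-\tau_3}$, and $\|X'_{\mathbf x}\|\le6^m2^{-\tau_2}$ because $\proj0\le6\sigma_{C_2}$. The $X_{\mathbf x}$ have orthogonal supports because $\ket1\ket\gamma$ lies in the kernel of $\sigma_{AC_1}$. This proves the bound on $z_{AC}$.

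The other three norm bounds follow in the same way, keeping the two projectors whose indices appear in the exponent. For them we use the triangle inequality over $\mathbf x$, and the fact that every state on $C_j$ is at most $N^2\sigma_{C_j}$. The vector $P_\tau\Psi''$ satisfies the mirror image of Equation~\eqref{eq:marginals}, with the strong bound on $BC$.

To remove the dependence on $\tau$, let $s:=2mLN$. Let $\Upsilon$ be the product of four maximally entangled vectors on new registers, shared between $A$ and $C$, $B$ and $C$, $A$ and $E$, and $B$ and $E$. Their Schmidt ranks are $2^{s-\tau_1},\dots,2^{s-\tau_4}$ in this order. Then $\Upsilon$ is a Markov vector. Define
\begin{align}
u:=p^{-1/2}\,\tilde\Psi_\tau\otimes\Upsilon\,,\qquad u':=p^{-1/2}P_\tau\Psi'\otimes\Upsilon\,,\qquad u'':=p^{-1/2}P_\tau\Psi''\otimes\Upsilon\,.
\end{align}
By Equation~\eqref{eq:good2}, all three are within $O(L^{-1/2})$ of one unit vector. With $W:=4^s$ we have
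\begin{align}\label{eq:padded}
\rank u'_C\le4W\,,\qquad\rank u''_E\le4N^mW\,,\qquad\|u'_{AC}\|,\ \|u''_{BC}\|\le6^mN^{6-m}/W\,.
\end{align}
The other marginals of $u'$ and $u''$ on $AC$, $BC$, $C$ and $ABC$ have norm at most $N^{4m+6}/W$.

\emph{Step 4: compressing $A$ and $B$.} We use random projections, as in state merging~\cite{HOW07}. Let $d:=N^{5m}=2^{70L}$ and $F:=F_A\otimes F_B$. Here $F_A$ and $F_B$ map into $\bC^d$ and have independent centered complex Gaussian entries of variance $1/d$. For every vector $z$, Wick's formula gives $\bE\|Fz\|^2=\|z\|^2$, $\bE\|Fz\|^4\le(1+1/d)^2\|z\|^4$, and
\begin{align}
\bE\tr\big[(Fz)_{AC}^2\big]=\tr[z_{AC}^2]+\frac{\tr[z_C^2]+\tr[z_{ABC}^2]}d+\frac{\tr[z_{BC}^2]}{d^2}\,.
\end{align}
The same holds with $A$ and $B$ exchanged. By the inequalities of Markov and Chebyshev, we can fix $F$ such that
\begin{gather}
\tfrac12\le\|Fu\|\le2\,,\qquad\|F(u-u')\|,\ \|F(u-u'')\|=O(L^{-1/2})\,,\\
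\tr\big[(Fu')_{AC}^2\big],\ \tr\big[(Fu'')_{BC}^2\big]=O(N^{6-m}/W)\,,\qquad
\sum_i\|F(Q_\tau\Phi_i\otimes\Upsilon)\|^2\le\poly(L)\,p\,.\label{eq:afterF}
\end{gather}
The entropy of a state is at least minus the logarithm of its purity, and at most the logarithm of its rank. Moreover, $F$ does not increase the ranks in Equation~\eqref{eq:padded}. After normalization, $Fu'$ and $Fu''$ therefore satisfy, respectively,
\begin{align}
H(A|C)\ge(m-6)\log N-O(1)\,,\qquad H(A|E)=H(BC)-H(E)\ge-6\log N-O(1)\,.
\end{align}
By Lemma~\ref{lem:standard}(b), both bounds hold for $\psi:=Fu/\|Fu\|$ up to an error $O(L^{-1/2}\log d)=O(\sqrt L)$. Hence
\begin{align}
I(A:B|C)_\psi=H(A|C)_\psi+H(A|E)_\psi\ge2L\log2-O(\sqrt L)\ge L\,.
\end{align}

Finally, Equations~\eqref{eq:truncated} and~\eqref{eq:afterF} show that $\psi=\sum_{i=1}^{2^m}(G_i\otimes G_i')\,\theta_i$. Here $G_i$ and $G_i'$ are contractions on $C$ and $E$, and the $\theta_i$ are Markov vectors with $\vartheta:=\sum_i\|\theta_i\|^2\le\poly(L)$. Adjoin to $C$ a register holding $i$, and set
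\begin{align}
\rho:=\psi_{ABC}\otimes\proj1\,,\quad\hat\sigma:=\frac1\vartheta\sum_i(\theta_i)_{ABC}\otimes\proj i\,,\quad G:=2^{-m/2}\sum_iG_i\otimes\ket1\bra i\,.
\end{align}
Then $\hat\sigma$ is a Markov chain and $G$ is a contraction. Cauchy--Schwarz gives $\psi_{ABC}\le2^m\sum_iG_i(\theta_i)_{ABC}G_i^\dagger$, which is $\rho\le4^m\vartheta\,G\hat\sigma G^\dagger$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Embedding $A$ and $B$ into larger spaces does not increase $\Gamma$. We can also dilute an example by a factor $p\in(0,1]$. For this, add one dimension to $C$ and replace $\rho$, $\sigma$, $G$ by $p\rho\oplus(1-p)\omega$, $p\sigma\oplus(1-p)\omega$, $G\oplus1$, where $\omega$ is a product state on $AB$. This multiplies both $I(A:B|C)$ and $D(\rho\|G\sigma G^\dagger)$ by $p$.

Let $x:=\max\{d,1/r\}$, so that $\Lambda=\Theta(\log x)$. If $x$ is below an absolute constant, then $f(d,r)=O(1)$ and one fixed dilution of Proposition~\ref{prop:bits} suffices. If $x=1/r$ is large, take $L=\lfloor\log_2x\rfloor$ in Proposition~\ref{prop:bits}. Then $t\ge r$, and diluting to $\Gamma\le r$ leaves $I(A:B|C)\ge rL/(80\log L)$. If $x=d$ is large, take $L=\lfloor\frac1{70}\log_2d\rfloor$ in Proposition~\ref{prop:large}. Diluting to $\Gamma\le r$, if necessary, leaves $I(A:B|C)=\Omega(\min\{L,rL/\log L\})$. In each case Proposition~\ref{prop:filter} finishes the proof.
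\end{proof}

\subsection{Achievability}

A perturbation of squared norm $x$ can change an entropy by $x\log(1/x)$. We first show that this logarithm is absent for complex affine combinations of Markov vectors. The reason is that the holomorphic second derivative of the entropy is bounded, although its full Hessian is not. Second derivatives of this kind were computed in~\cite{GF13}, and the cancellation is analogous to the quasi-linearity of the Kalton--Peck map~\cite{KP79}.

\begin{lemma}\label{lem:rotation}
For all $u,h\in\cH_{ABCE}$ and $\theta\in\mathbb R$,
\begin{align}
\big|J(u+e^{i\theta}h)+J(u-e^{i\theta}h)-J(u+h)-J(u-h)\big|\le16\|h\|^2\,.
\end{align}
\end{lemma}

\begin{proof}
Fix a subsystem $X$ and $s>0$. The function $F(z):=\eta((u+zh)_X+s1)$ is smooth on $\bC$. View $u+zh$ and $h$ as matrices $M$ and $K$ across the cut between $X$ and its complement. The Wirtinger derivatives of $Y:=MM^\dagger+s1$ are $\partial_zY=KM^\dagger$ and $\partial_z^2Y=0$. Let $m_j$ be the singular values of $M$, padded with zeros. In the singular bases,
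\begin{align}
\partial_z^2F=-\int_0^\infty\tr\Big[\big((Y+y)^{-1}KM^\dagger\big)^2\Big]\mathrm dy
=-\sum_{j,k}K_{jk}K_{kj}\,\frac{m_jm_k}{\ell(m_j^2+s,\,m_k^2+s)}\,,
\end{align}
where $\ell(a,b)=(a-b)/(\log a-\log b)\ge\sqrt{ab}$ is the logarithmic mean. Hence $|\partial_z^2F|\le\|h\|^2$.

For $|a|=1$, the mixed derivative of $F$ in the orthogonal directions $a$ and $ia$ equals $-2\,\mathrm{Im}(a^2\partial_z^2F)$. The points $\pm1$ and $\pm e^{i\theta}$ are the corners of a rectangle of area at most $2$. Integrating the mixed derivative over this rectangle gives
\begin{align}
|F(e^{i\theta})+F(-e^{i\theta})-F(1)-F(-1)|\le4\|h\|^2\,.
\end{align}
Now let $s\to0$ and add the four entropies in $J$.
\end{proof}

Strong subadditivity turns this into a bound on a whole complex line.

\begin{lemma}\label{lem:line}
For all $u,h\in\cH_{ABCE}$ and $z\in\bC$,
\begin{align}
J(u+zh)\le3\max\{1,|z|\}^3\,\big(J(u+h)+J(u-h)+16\|h\|^2\big)\,.
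\end{align}
\end{lemma}

\begin{proof}
Let $F(z):=J(u+zh)$ and $F_0:=F(1)+F(-1)+16\|h\|^2$. Suppose that $z$ lies on the circle with diameter $[a,a']$. Since $F\ge0$ at the opposite point, Lemma~\ref{lem:rotation} gives
\begin{align}
F(z)\le F(a)+F(a')+4|a-a'|^2\|h\|^2\,.
\end{align}
In particular, $F\le F_0$ on the unit circle. Now suppose that $F\le\varrho^3F_0$ on the circle $|z|=\varrho\ge1$. The circle with diameter $[a,ia]$ passes through $0$ and $(1+i)a$. As $a$ runs over $|a|=\varrho$, these circles cover the disc of radius $\sqrt2\varrho$. On that disc,
\begin{align}
F\le2\varrho^3F_0+8\varrho^2\|h\|^2\le\tfrac52\varrho^3F_0\le(\sqrt2\varrho)^3F_0\,.
\end{align}
The claim follows by induction over $\varrho=2^{j/2}$.
\end{proof}

From now on $\cH_E$ is a copy of $\cH_{ABC}$. We identify an operator $Y$ with the vector $\ket Y:=\sum_iY\ket i\otimes\ket i$ and write $\psi:=\ket{\sqrt\rho}$. As in~\cite{BBH21}, we measure blocks of copies and apply a classical test. We do this on purifications, which costs nothing in the exponent (compare~\cite{FR15,TWZ25}).

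\begin{lemma}\label{lem:witness}
Let $k\in\mathbb N$, $\delta>0$ and $R\ge1$. Suppose that a unit vector $w\in\cH_{ABCE}^{\otimes k}$ satisfies $|\langle w|\psi^{\otimes k}\rangle|^2\ge\delta$, and $|\langle w|\phi^{\otimes k}\rangle|\le1/R$ for all unit Markov vectors $\phi$. Then
\begin{align}
\zl(\rho)\ge\frac{\delta\log R-\log2}k\,.
\end{align}
\end{lemma}

\begin{proof}
Measure $\proj w$ on each of $l:=\lfloor n/k\rfloor$ disjoint blocks, and let $Q$ project onto at least $\delta l/2$ successes. Then $\|(1-Q)\psi^{\otimes n}\|\to0$, while $\|Q\phi^{\otimes n}\|^2\le\beta:=2^lR^{-\delta l}$ for all unit Markov vectors. Define $\ket Y:=P_{\mathrm{sym}}Q\psi^{\otimes n}$, where $P_{\mathrm{sym}}$ projects onto the symmetric subspace. Then $Y$ is permutation invariant, $\|YY^\dagger-\rho^{\otimes n}\|_1\to0$, and
\begin{align}
\big|\tr\big[Y^\dagger(\sqrt\sigma U)^{\otimes n}\big]\big|\le\sqrt\beta
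\end{align}
for all $\sigma\in\cM$ and all unitaries $U$ on $ABC$.

By polar decomposition, $\|Y^\dagger\sqrt\sigma^{\,\otimes n}\|_1=\tr[Y^\dagger\sqrt\sigma^{\,\otimes n}V]$ for a permutation invariant contraction $V$. Lemma~\ref{lem:schur} bounds this by $\sqrt{\nu\beta}$, where $\nu:=(n+1)^{d_{ABC}^2}$. By Carath\'eodory's theorem, every mixture $\sigma_n$ of the states $\sigma^{\otimes n}$ can be written with at most $\nu$ terms. Since $\tr\sqrt{\,\cdot\,}$ is subadditive,
\begin{align}
\tr\big[(YY^\dagger)^{1/2}\sigma_n^{1/2}\big]\le\tr\sqrt{Y^\dagger\sigma_nY}\le\nu\sqrt\beta\,.
\end{align}
Put $\lambda:=(n^2\nu^2\beta)^{-1}$. For each $\sigma_n$, Lemma~\ref{lem:standard}(a) gives a test with
\begin{align}
\tr\big[(1-M_n)YY^\dagger\big]+\lambda\tr[M_n\sigma_n]\le1/n\,.
\end{align}
By the minimax theorem, one test works for all $\sigma_n$. Its Type 1 error tends to zero and its Type 2 error is at most $n\nu^2\beta$.
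\end{proof}

If the exponent is small, no such $w$ exists. By duality, $\psi$ is then close to an affine combination of nearby Markov vectors, and Lemma~\ref{lem:line} applies.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Assume $\zl(\rho)\le r$. For $\delta\in(0,1/8]$, to be chosen below, set
\begin{align}
k:=\lceil1/r\rceil+1\,,\qquad R:=e^{2(1+r)/\delta}\,.
\end{align}
Then $k\ge2$, $1+r\le kr\le1+2r$, and $1/\delta\le R$.

\emph{Step 1: duality.} Let $\mathcal K$ be the absolutely convex hull of the vectors $R\phi^{\otimes k}$, with $\phi$ a unit Markov vector. This set is compact. Suppose that its distance from $\psi^{\otimes k}$ exceeds $\sqrt\delta$. Let $w$ be the unit vector pointing from the nearest point of $\mathcal K$ to $\psi^{\otimes k}$. Then
\begin{align}
1\ge\mathrm{Re}\,\langle w|\psi^{\otimes k}\rangle\ge\sqrt\delta+R\max_\phi|\langle w|\phi^{\otimes k}\rangle|\,.
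\end{align}
Lemma~\ref{lem:witness} gives $\zl(\rho)\ge(2+2r-\log2)/k>r$, a contradiction. So there are finitely many unit Markov vectors $\phi_i$ and complex numbers $\alpha_i$ with
\begin{align}\label{eq:approx}
\Big\|\psi^{\otimes k}-\sum_i\alpha_i\phi_i^{\otimes k}\Big\|\le\sqrt\delta\,,\qquad\sum_i|\alpha_i|\le R\,.
\end{align}

\emph{Step 2: reduction to one copy.} We project Equation~\eqref{eq:approx} onto $\psi^{\otimes k}$, and onto the $k$ orthogonal subspaces in which exactly one factor is orthogonal to $\psi$. Terms with $\phi_i\perp\psi$ do not contribute. For the others, write $\phi_i=a_i(\psi+h_i)$ with $h_i\perp\psi$. We obtain
\begin{align}
\Big|1-\sum_i\alpha_ia_i^k\Big|\le\frac12\,,\qquad k\,\Big\|\sum_i\alpha_ia_i^kh_i\Big\|^2\le\delta\,.
\end{align}
Put $b_i:=\alpha_ia_i^k/\sum_j\alpha_ja_j^k$ and $b:=\sum_i|b_i|$. Since $|a_i|^{-k}\ge1+\frac k2\|h_i\|^2$,
\begin{align}\label{eq:affine}
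\sum_ib_i=1\,,\qquad1\le b\le2R\,,\qquad\sum_i|b_i|\|h_i\|^2\le\frac{4R}k\,,\qquad\Big\|\sum_ib_ih_i\Big\|^2\le\frac{4\delta}k\,.
\end{align}
Each $\psi+h_i$ is a Markov vector.

\emph{Step 3: reduction to few terms.} We use Maurey's sampling argument~\cite{Pisier81}. Let $h_*$ be the shortest of the $h_i$. Draw $i$ with probability $|b_i|/b$ and set
\begin{align}
u:=\psi+h_*+b\,\frac{b_i}{|b_i|}\,(h_i-h_*)\,.
\end{align}
Then $\bE u=\psi+\sum_ib_ih_i$, and Equation~\eqref{eq:affine} gives
\begin{align}
\bE\|u-\bE u\|^2\le b^2\,\bE\|h_i-h_*\|^2\le V:=32R^2/k\,.
\end{align}
The vector $u$ lies on the complex line through the Markov vectors $\psi+h_*$ and $\psi+h_i$. Lemma~\ref{lem:line} with $|z|\le3b$ gives $J(u)\le324\,b^3\|h_i-h_*\|^2$. Hence $\bE J(u)=O(R^3/k)$.

Let $u^{(j)}$ be the average of $2^j$ independent copies of $u$, and let $J_j:=\bE J(u^{(j)})$. The vector $u^{(j+1)}$ is the midpoint of two independent copies of $u^{(j)}$. Lemma~\ref{lem:line} with $z=0$ gives $J_{j+1}\le6J_j+24V$, and so $J_j\le8^j(J_0+5V)$. Choose $j$ with $32R^2/\delta\le2^j\le64R^2/\delta\le64R^3$. Then
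\begin{align}
\bE\|u^{(j)}-\psi\|^2\le5\delta/k\,,\qquad J_j=O(R^{12}/k)\,.
\end{align}
By Markov's inequality, some outcome $v$ satisfies both $\|v-\psi\|^2\le15\delta/k\le1$ and $J(v)=O(R^{12}/k)$.

\emph{Step 4: choice of $\delta$.} Lemma~\ref{lem:continuity} and $\log(dk)\le\Lambda$ now give
\begin{align}\label{eq:tradeoff}
I(A:B|C)_\rho=J(\psi)\le2J(v)+\frac{60\delta}k\log\frac{dk}\delta=O\Big(\frac r{1+r}\big(R^{12}+\delta\Lambda\big)\Big)\,.
\end{align}
If $\delta:=48(1+r)/\log\Lambda$ is at most $1/8$, we use this value. Then $R^{12}=\sqrt\Lambda$, and the bound is $O(r\Lambda/\log\Lambda)$.

Otherwise $\log\Lambda<384(1+r)$. For $r\le1$ this means $\Lambda=O(1)$, and Equation~\eqref{eq:tradeoff} with $\delta=1/8$ gives the bound $O(r)$. For $r>1$ it means $r\Lambda/\log\Lambda=\Omega(\log d)$. Since $I(A:B|C)_\rho\le2\log d$ always holds, we obtain $I(A:B|C)_\rho=O(f(d,r))$ in every case.
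\end{proof}

\section{Examples and extensions}\label{sec:examples}

\subsection{Pure states}

For a pure state we have $I(A:B|C)=I(A:B)$, and projecting onto the symmetric subspace causes no Type 1 error. The next lemma shows that this projection pays for all correlations between $A$ and $B$ in a Markov chain. Let $\omega_{A^n}$ and $\omega_{B^n}$ be the universal states from Lemma~\ref{lem:standard}(c).

\begin{lemma}\label{lem:symmetric}
Let $P_{\mathrm{sym}}$ project onto the symmetric subspace of $\cH_{ABC}^{\otimes n}$. For all $\sigma\in\cM$,
\begin{align}
\tr_{C^n}\big[P_{\mathrm{sym}}\sigma^{\otimes n}\big]\le\poly(n)\;\omega_{A^n}\otimes\omega_{B^n}\,.
\end{align}
\end{lemma}

\begin{proof}
By Equation~\eqref{eq:structure}, $\sigma^{\otimes n}=\sum_xp_x\sigma_x$, where $x$ runs over strings of block labels. The $\sigma_x$ have orthogonal supports on $C^n$ and product marginals $\alpha_x\otimes\beta_x$ on $A^nB^n$.

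Write $P_{\mathrm{sym}}$ as the average of the permutation operators $U_\pi$. By orthogonality, $\tr_{C^n}[U_\pi\sigma_x]=0$ unless $\pi$ fixes $x$. Such permutations form a fraction $1/|T|$ of all permutations, where $T$ is the type class of $x$. Their average is a projector commuting with $\sigma_x$. Hence $\tr_{C^n}[P_{\mathrm{sym}}\sigma_x]\le\alpha_x\otimes\beta_x/|T|$. If $p(T)$ is the probability of $T$, then
\begin{align}
\tr_{C^n}\big[P_{\mathrm{sym}}\sigma^{\otimes n}\big]\le\sum_T\frac{p(T)}{|T|^2}\sum_{x\in T}\alpha_x\otimes\beta_x
\le\sum_Tp(T)\Big(\frac1{|T|}\sum_{x\in T}\alpha_x\Big)\otimes\Big(\frac1{|T|}\sum_{x\in T}\beta_x\Big)\,.
\end{align}
Both brackets are permutation invariant states, so Lemma~\ref{lem:standard}(c) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Write $I:=I(A:B)_\rho$ and fix $\delta>0$.

The converse is an Uhlmann-type argument, related to~\cite{FR15,MSR25}. Restrict $A$ and $B$ to the supports of their marginals and put $\tau:=\rho_A\otimes\rho_B$. By the dimension condition, we can identify a subspace of $C$ with a copy of $AB$ so that $\rho$ is given by the vector $\ket{\sqrt{\rho_{AB}}}$. For every unitary $U$ on $AB$, the pure state $\ket{\sqrt\tau U}$ has a product marginal on $AB$ and so lies in $\cM$. Define the spectral projectors
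\begin{align}
Q:=\big\{\tau^{\otimes n}\ge e^{-n(H(A)+H(B)+\delta)}\big\}\,,\qquad Q':=\big\{\rho_{AB}^{\otimes n}\le e^{-n(H(AB)-\delta)}\big\}\,,
\end{align}
and let $Y:=Q\sqrt{\rho_{AB}}^{\,\otimes n}Q'$. By the law of large numbers, $\|Y-\sqrt{\rho_{AB}}^{\,\otimes n}\|_2\to0$. Moreover, $Y=e^{n(I/2+\delta)}\sqrt\tau^{\,\otimes n}V$ for a permutation invariant contraction $V$. By Lemma~\ref{lem:schur}, every test with Type 1 error at most $\eps$ satisfies
\begin{align}
1-\eps-o(1)\le\bra YM_n\ket Y\le\poly(n)\,e^{n(I+2\delta)}\max_{\sigma\in\cM}\tr\big[M_n\sigma^{\otimes n}\big]\,.
\end{align}
Thus $\zu(\rho)\le I+2\delta$.

For achievability, let $Q_X:=\{\omega_{X^n}\le e^{-n(H(X)-\delta)}\}$ for $X=A,B$. Since $\rank(1-Q_X)\le e^{n(H(X)-\delta)}$, we have $\tr[Q_X\rho_X^{\otimes n}]\to1$. Let $Q_{AB}:=\{\rho_{AB}^{\otimes n}\ge e^{-n(H(AB)+\delta)}\}$ and
\begin{align}
M_n:=(Q_A\otimes Q_B)\,Q_{AB}\,(Q_A\otimes Q_B)\;P_{\mathrm{sym}}\,.
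\end{align}
The projectors on $A^nB^n$ are permutation invariant and commute with $P_{\mathrm{sym}}$. So $M_n$ is a test, and its Type 1 error tends to zero. By Lemma~\ref{lem:symmetric}, its Type 2 error is at most
\begin{align}
\poly(n)\,e^{-n(H(A)+H(B)-2\delta)}\tr Q_{AB}\le\poly(n)\,e^{-n(I-3\delta)}\,.
\end{align}
Letting $\delta\to0$ proves both claims.
\end{proof}

\subsection{Unbounded gaps in both directions}

The exponent can also be much larger than the conditional mutual information. This direction follows from known results on the antisymmetric state.

\begin{corollary}\label{cor:gaps}
For every $x>0$ there are finite-dimensional states $\rho$ and $\rho'$ with
\begin{align}
I(A:B|C)_\rho\ge x\,,\quad\zu(\rho)\le1/x\,,\qquad\text{and}\qquad I(A:B|C)_{\rho'}\le1/x\,,\quad\zl(\rho')\ge x\,.
\end{align}
\end{corollary}

\begin{proof}
For $\rho$, take $r=1/x$ and $d$ large in Theorem~\ref{thm:main}(i).

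For $\rho'$, let $d$ be even and consider the maximally mixed state on the antisymmetric subspace of $\bC^d\otimes\bC^d$. By~\cite{CSW12}, it has an extension with $I(A:B|C)=2\log(1+2/d)$, and its regularized relative entropy of entanglement is at least $\frac12\log\frac43$. By the generalized quantum Stein's lemma~\cite{HY25,Lami25a}, the latter quantity is an achievable exponent against all separable states. The $AB$ marginal of a Markov chain is separable by Equation~\eqref{eq:structure}. Hence $m$ copies of the extension have $\zl\ge\frac m2\log\frac43$ and $I(A:B|C)\le4m/d$. Choose first $m$ and then $d$ large.
\end{proof}

\subsection{Estimating the conditional mutual information}

Given $n$ samples of a classical Markov chain, the empirical conditional mutual information exceeds $x$ with probability at most $\poly(n)e^{-nx}$. The exponent does not depend on the alphabets, and this is the large deviation guarantee of the usual likelihood ratio test for conditional independence.

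No consistent quantum estimator has such a guarantee, even with collective measurements. Indeed, let $\rho$ be as in Corollary~\ref{cor:gaps}. Let $\hat I_n$ be any estimator on $n$ copies that converges in probability to $I(A:B|C)_\rho$ on $\rho^{\otimes n}$. The test $\hat I_n\ge x/2$ has vanishing Type 1 error, and therefore
\begin{align}
\max_{\sigma\in\cM}\ \Pr_{\sigma^{\otimes n}}\big[\hat I_n\ge x/2\big]\ge e^{-n/x-o(n)}\,.
\end{align}

\section{Conclusion}\label{sec:conclusion}

We determined, up to absolute constants, the error exponent that a given conditional mutual information guarantees against iid quantum Markov chains. The answer depends on the dimension of the outer systems and can be exponentially smaller than the classical one. For pure states with a large enough conditioning system, the classical formula is exact.

Theorem~\ref{thm:main} is a worst-case statement and gives no formula for an individual mixed state. We do not know, for example, whether a classical distribution keeps the exponent $I(A:B|C)$ when tested against quantum Markov chains. We also leave open the optimal dependence on $d_C$. In particular, can the exponential gap occur when $C$ has only polynomially many qubits?

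\appendix

\section{Some lemmas}

The first lemma is a Fourier form of the de Finetti reduction with a fixed marginal~\cite{FR15}.

\begin{lemma}\label{lem:schur}
Every permutation invariant contraction $V$ on $(\bC^d)^{\otimes n}$ is a Haar integral
\begin{align}
V=\int g(U)\,U^{\otimes n}\,\mathrm dU\quad\text{with}\quad\int|g(U)|\,\mathrm dU\le(n+1)^{d^2/2}\,.
\end{align}
\end{lemma}

\begin{proof}
By Schur--Weyl duality, $U^{\otimes n}=\bigoplus_\lambda\pi_\lambda(U)\otimes1$ and $V=\bigoplus_\lambda V_\lambda\otimes1$. The $\pi_\lambda$ are inequivalent irreducible representations, of dimensions $d_\lambda$. Put $g(U):=\sum_\lambda d_\lambda\tr[V_\lambda\pi_\lambda(U)^\dagger]$. Schur orthogonality gives the integral formula and
\begin{align}
\int|g|^2\,\mathrm dU=\sum_\lambda d_\lambda\|V_\lambda\|_2^2\le\sum_\lambda d_\lambda^2=\binom{n+d^2-1}n\le(n+1)^{d^2}\,.
\end{align}
The claim follows by Cauchy--Schwarz.
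\end{proof}

The next bound uses the sign-flip argument for superpositions from~\cite{LPS06}.

\begin{lemma}\label{lem:continuity}
If $\|u\|\le2$ and $\|h\|^2\le x\le1$, then
\begin{align}
J(u+h)\le2J(u)+4x\log(14d_A/x)\,.
\end{align}
\end{lemma}

\begin{proof}
Let $s:=\|u\|^2+\|h\|^2\le5$, which we may assume is nonzero. Consider the two pure-state decompositions
\begin{align}
\omega:=\frac1s\big(\proj u+\proj h\big)=\frac1{2s}\sum_\pm\proj{u\pm h}\,.
\end{align}
By the first one, $H(\omega)$ is at most the binary entropy of $\|h\|^2/s$. Hence $sH(\omega)\le x\log(14/x)$.

For either decomposition, let $\chi_X$ be its Holevo quantity on $X$. Then $I(A:B|C)_\omega$ minus the average conditional mutual information equals $(\chi_{AC}-\chi_C)-(\chi_{ABC}-\chi_{BC})$. By monotonicity, both brackets lie in $[0,H(\omega)]$. Comparing the two decompositions gives
\begin{align}
\tfrac12\big(J(u+h)+J(u-h)\big)\le J(u)+J(h)+2sH(\omega)\,.
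\end{align}
Now use $J(u-h)\ge0$ and $J(h)\le2x\log d_A$.
\end{proof}

We also use the following published results.

\begin{lemma}\label{lem:standard}
\begin{enumerate}
\item[(a)] For $X,Y\ge0$ there is $0\le M\le1$ with $\tr[(1-M)X]+\tr[MY]\le\tr[X^{1/2}Y^{1/2}]$ \textup{\cite{ACMBMAV07}}.
\item[(b)] If two states on $AX$ have trace norm distance at most $\delta\le1$, their conditional entropies $H(A|X)$ differ by at most $4\delta\log d_A+2\log2$ \textup{\cite{AF04}}.
\item[(c)] There is a permutation invariant state $\omega_{X^n}$ such that every permutation invariant state on $X^n$ is at most $(n+1)^{d_X^2}\omega_{X^n}$ \textup{\cite{CKR09,Hayashi09}}.
\end{enumerate}
\end{lemma}

\begin{thebibliography}{99}

\bibitem{AF04} R.~Alicki and M.~Fannes. Continuity of quantum conditional information. \emph{J. Phys. A} 37, L55 (2004).

\bibitem{ACMBMAV07} K.~M.~R.~Audenaert, J.~Calsamiglia, R.~Mu\~noz-Tapia, E.~Bagan, Ll.~Masanes, A.~Ac\'in and F.~Verstraete. Discriminating states: the quantum Chernoff bound. \emph{Phys. Rev. Lett.} 98, 160501 (2007).

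\bibitem{BBH21} M.~Berta, F.~G.~S.~L.~Brand\~ao and C.~Hirche. On composite quantum hypothesis testing. \emph{Commun. Math. Phys.} 385, 55 (2021). arXiv:1709.07268.

\bibitem{CKR09} M.~Christandl, R.~K\"onig and R.~Renner. Postselection technique for quantum channels with applications to quantum cryptography. \emph{Phys. Rev. Lett.} 102, 020504 (2009).

\bibitem{CSW12} M.~Christandl, N.~Schuch and A.~Winter. Entanglement of the antisymmetric state. \emph{Commun. Math. Phys.} 311, 397 (2012).

\bibitem{CHMOSWW16} T.~Cooney, C.~Hirche, C.~Morgan, J.~P.~Olson, K.~P.~Seshadreesan, J.~Watrous and M.~M.~Wilde. Operational meaning of quantum measures of recovery. \emph{Phys. Rev. A} 94, 022310 (2016).

\bibitem{FCCGH26} K.~Fang, M.~X.~Cao, H.-C.~Cheng, L.~Gao and M.~Hayashi. Minimax games for quantum channel discrimination. arXiv:2609.09839 (2026).

\bibitem{FR15} O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. \emph{Commun. Math. Phys.} 340, 575 (2015).

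\bibitem{FMVW25} P.~E.~Frenkel, M.~Mosonyi, P.~Vrana and M.~Weiner. Error bounds for composite quantum hypothesis testing and a new characterization of the weighted Kubo-Ando geometric means. arXiv:2503.13379 (2025).

\bibitem{GY22} L.~Gao and N.~Yu. Sample optimal tomography of quantum Markov chains. arXiv:2209.02240 (2022).

\bibitem{GF13} G.~Gour and S.~Friedland. The minimum entropy output of a quantum channel is locally additive. \emph{IEEE Trans. Inf. Theory} 59, 603 (2013).

\bibitem{Hayashi09} M.~Hayashi. Universal coding for classical-quantum channel. \emph{Commun. Math. Phys.} 289, 1087 (2009).

\bibitem{HY25} M.~Hayashi and H.~Yamasaki. The generalized quantum Stein's lemma and the second law of quantum resource theories. \emph{Nat. Phys.} 21 (2025). arXiv:2408.02722.

\bibitem{HJPW04} P.~Hayden, R.~Jozsa, D.~Petz and A.~Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. \emph{Commun. Math. Phys.} 246, 359 (2004).

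\bibitem{HMH09} F.~Hiai, M.~Mosonyi and M.~Hayashi. Quantum hypothesis testing with group symmetry. \emph{J. Math. Phys.} 50, 103304 (2009).

\bibitem{HOW07} M.~Horodecki, J.~Oppenheim and A.~Winter. Quantum state merging and negative information. \emph{Commun. Math. Phys.} 269, 107 (2007).

\bibitem{ILW08} B.~Ibinson, N.~Linden and A.~Winter. Robustness of quantum Markov chains. \emph{Commun. Math. Phys.} 277, 289 (2008).

\bibitem{KP79} N.~J.~Kalton and N.~T.~Peck. Twisted sums of sequence spaces and the three space problem. \emph{Trans. Amer. Math. Soc.} 255, 1 (1979).

\bibitem{Lami25a} L.~Lami. A solution of the generalized quantum Stein's lemma. \emph{IEEE Trans. Inf. Theory} 71 (2025). arXiv:2408.06410.

\bibitem{Lami25b} L.~Lami. Generalised quantum Sanov theorem revisited. arXiv:2510.06340 (2025).

\bibitem{LPS06} N.~Linden, S.~Popescu and J.~A.~Smolin. Entanglement of superpositions. \emph{Phys. Rev. Lett.} 97, 100502 (2006).

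\bibitem{MSR25} G.~Mazzola, D.~Sutter and R.~Renner. Uhlmann's theorem for relative entropies. arXiv:2502.01749 (2025).

\bibitem{MSW22} M.~Mosonyi, Z.~Szil\'agyi and M.~Weiner. On the error exponents of binary state discrimination with composite hypotheses. \emph{IEEE Trans. Inf. Theory} 68, 1032 (2022).

\bibitem{ON00} T.~Ogawa and H.~Nagaoka. Strong converse and Stein's lemma in quantum hypothesis testing. \emph{IEEE Trans. Inf. Theory} 46, 2428 (2000).

\bibitem{Pisier81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5, \'Ecole Polytechnique.

\bibitem{TWZ25} E.~Tang, J.~Wright and M.~Zhandry. Conjugate queries can help. arXiv:2510.07622 (2025).

\bibitem{TH18} M.~Tomamichel and M.~Hayashi. Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions. \emph{IEEE Trans. Inf. Theory} 64, 1064 (2018).

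\end{thebibliography}

\end{document}
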